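# Gradient Descent for LQR Is Not Dimension-Free: Discrete-time Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient flow and gradient descent for the Linear-Quadratic-Regulator (LQR) cost over the stabilizing feedback gains. The known guarantees depend on the initial cost, which is a trace and grows with the state dimension $n$. We show that dependence on $n$ cannot be removed. Our examples bound the following spectral norms by one (very large) absolute constant: those of the system matrices, of the initial value matrix, and of the weights, the initial state matrix and their inverses. Nevertheless, the stability margin along the gradient flow can fall to $n^{-c}$, for a small absolute constant $c>0$. On this class, gradient descent needs $n^c$ iterations in the worst case to halve the optimality gap while remaining stabilizing. This holds for the best constant stepsize, and for every stepsize rule that is continuous in the problem data and iterates. For arbitrary nonnegative stepsizes, even chosen in hindsight, the worst-case count exceeds every fixed power of $\log n$. Natural gradient descent halves the gap on the same class in a bounded number of iterations.

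**Keywords:** Linear quadratic regulators; first order methods; iteration lower bounds

## 1 Introduction

The LQR cost $f(K)$ is a nonconvex function of the feedback gain $K$, and yet first order methods minimize it globally. Fazel, Ge, Kakade and Mesbahi [2] proved this through gradient dominance. Bu, Mesbahi, Fazel and Mesbahi [1] developed the associated flows and gave explicit stepsizes. Continuous-time counterparts appear in [3, 4].

In these analyses, gradient descent remains stabilizing because the cost $f(K)=\operatorname{Tr}(X(K)\Sigma)$ decreases. Here $X(K)$ is the value matrix and $\Sigma$ is the initial state matrix. The stability margin and the admissible stepsize are governed by $\|X(K)\|$, which is then estimated through the trace. As a result, the guarantees deteriorate polynomially with $n$ even when every matrix involved is well conditioned. This matters for the large networks that motivate [1].

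Natural gradient descent escapes this loss because it decreases $X(K)$ in the positive semidefinite order. It is remarked in [1] that the plain gradient flow lacks this monotonicity. We ask how badly it can fail. Does $\|X(K)\|$ at least stay bounded independently of $n$? Is there a choice of stepsizes that makes gradient descent dimension-free?

The answer to both questions is no. We measure an LQR problem with initial gain $K_0$ by

$$
\kappa=\max\{\|A\|,\|B\|,\|Q^{\pm1}\|,\|R^{\pm1}\|,\|\Sigma^{\pm1}\|,\|X(K_0)\|\}. \tag{1}
$$

Among problems with $\kappa$ below an absolute constant, we prove the following worst-case statements.

- The gradient flow raises $\|X(K)\|$ to $n^c$ and comes within $n^{-c}$ of instability (Theorem 4.1).
- To halve the optimality gap through stabilizing iterates, gradient descent needs $n^c$ iterations under any continuous stepsize rule, and also under the best constant stepsize (Theorem 4.4(a),(b)).
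- With unrestricted nonnegative stepsizes, which include every line search, it needs more iterations than any fixed power of $\log n$ (Theorem 4.4(c)).

The constant bounding $\kappa$ is very large and $c$ is small. We do not optimize either.

To our knowledge, no dimension-dependent lower bound at bounded $\kappa$ was previously known. The closest result is that of Liu [5], who shows that gradient trajectories can reach the stability boundary when $\Sigma$ is rank-deficient. Our $\Sigma$ is uniformly positive definite, so the cost is coercive and uniformly gradient dominated. Ziemann et al. [6] find a curse of dimensionality in the variance of gradient estimates, whereas our gradients are exact. Zhang, Hu and Başar [7] use the matrix monotonicity of natural gradient and Gauss–Newton updates to preserve robustness. Our results quantify what can be lost without it.

The construction rests on a sum of products of positive definite matrices. Such a sum has positive trace. On a tree, however, it can equal $-I$ on all intermediate levels, with the leaves paying for the trace. We build a plant in which this sum acts as a preconditioner, so that descent pushes the modes on those levels toward instability. The failure of trace obstructions in infinite dimensions is classical [8, 9], and our use of the tree is a finite form of the "Ponzi schemes" on nonamenable spaces [10]. We construct trajectories backward from their worst point, a device familiar from blow-up problems [11].

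After the preliminaries in §2, we construct the plant and estimate its gradient in §3. Gradient flow and its discretization are treated in §4. Upper bounds follow in §5 and concluding remarks in §6. A perturbation estimate is deferred to the appendix.

## 2 Notation and Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ and $\rho(\cdot)$ for the spectral norm, Frobenius norm, Frobenius inner product and spectral radius. The letters $C,c$ and the symbol $O(\cdot)$ refer to positive absolute constants that may change between occurrences.

Consider $x^+=Ax+Bu$ with $n$ states and $m$ inputs, and let $Q,R,\Sigma\succ0$. Put $A_K=A-BK$ and $\mathcal S=\{K:\rho(A_K)<1\}$. For $K\in\mathcal S$, define $X=X(K)$ and $Y=Y(K)$ by

$$
X=Q+K^\top RK+A_K^\top XA_K,\qquad Y=\Sigma+A_KYA_K^\top .
$$

Set $f(K)=\operatorname{Tr}(X\Sigma)$, $M=RK-B^\top XA_K$ and $H=R+B^\top XB$. A star marks quantities at the minimizer $K_*$, and the *gap* of $K$ is $f(K)-f(K_*)$. We use the following facts from [1, 2].

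**Proposition 2.1.** *Let $K\in\mathcal S$.*

*(a) The cost is analytic on $\mathcal S$ and has compact sublevel sets. Moreover, $\nabla f(K)=2MY$ and*

$$
\nabla^2f(K)[E,E]=2\langle HEY,E\rangle-4\langle B^\top X'[E]A_KY,E\rangle,
$$

*where $X'[E]=\sum_{t\ge0}(A_K^\top)^t(E^\top M+M^\top E)A_K^t$.*

*(b) Let $K'=K+E$ and $\Delta=E^\top M+M^\top E+E^\top HE$. Then $Q+K'^\top RK'+A_{K'}^\top XA_{K'}=X+\Delta$. If $K'\in\mathcal S$, then $f(K')-f(K)=\operatorname{Tr}(Y(K')\Delta)$.*

*(c) We have $X\succeq X_*$ and $f(K)-f(K_*)\le\|Y_*\|\,\|R^{-1}\|\,\|M\|_F^2$.*

## 3 Problem Setup and its Analytic Properties

### 3.1 Dimension-free formulation

An *instance* is a tuple $(A,B,Q,R,\Sigma,K_0)$ with $(A,B)$ controllable, $Q,R,\Sigma\succ0$ and $K_0\in\mathcal S$. Its condition number $\kappa$ is given by (1). Gradient descent is the iteration

$$
K_{j+1}=K_j-\eta_j\nabla f(K_j),\qquad \eta_j\ge0,
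$$

and we write $t_j=\sum_{i<j}\eta_i$. No structure is imposed on the gain.

We say that the iteration *fails for $N$ steps* if one of $K_1,\dots,K_N$ is not stabilizing, or if each of them retains more than half of the initial gap.

A *continuous stepsize rule* specifies $\eta_j$, for each $j,m,n$, as a continuous function of the instance and of the stabilizing iterates $K_1,\dots,K_j$. It may use the full model. Examples are all schedules fixed in advance and the adaptive rule of [1].

On a direct sum of instances, the flow and the iteration act blockwise, gaps add, and $\kappa$ is the maximum over the blocks.

### 3.2 A sum of products of positive definite matrices

Fix

$$
b=10^6,\quad a=b^{-1/4},\quad q=4b+1,\quad g=10\sqrt b+8,\quad \mu=b+1-g .
$$

For $L\ge1$, let $\mathcal H$ have an orthonormal basis $(e_w)$ indexed by the words of length at most $L$ over $\{1,\dots,b\}$. The words of length $s$ span *level* $s$. A matrix $z$ is *radial* if it acts on each level $s$ as a scalar $z_s$.

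Split a matrix $Z$ on $\mathcal H$ into blocks $Z_{ss'}$ by levels. Let $|Z|$ be the spectral norm of the nonnegative matrix $(\|Z_{ss'}\|)_{s,s'}$. This norm is submultiplicative and invariant under transposition. It dominates $\|Z\|$, with equality when each block row and column has at most one nonzero block. It does not increase when the blocks are multiplied by scalars of modulus at most one. All $O(\cdot)$ estimates for matrices on $\mathcal H$ refer to this norm.

Let $S_ie_w=e_{iw}$, with $S_i=0$ on level $L$. Let $P_i$ project onto the words with first letter $i$, assigning the empty word to $i=1$. Let $\Pi_0,\Pi_1$ project onto the even and odd levels. Put

$$
\Lambda_i=2aI+a^{-1}P_i,\qquad \Gamma_{i\pi}=S_i\Pi_\pi+\Pi_\pi S_i^\top .
$$

List the $4b$ pairs $(\Lambda_i\pm\Gamma_{i\pi},\ \Lambda_i\mp\Gamma_{i\pi})$ as $(G_p,\Theta_p)$ for $1\le p<q$, and define

$$
\mathcal T(Z)=\frac1{2\mu}\sum_{p<q}G_pZ\Theta_p .
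$$

**Lemma 3.1.** *We have $G_p,\Theta_p\succeq aI$ and $|G_p|,|\Theta_p|\le34$. For every $Z$, $|\mathcal T(Z)|\le1.03|Z|$. If $z$ is radial, then so is $\mathcal T(z)$, and*

$$
\mathcal T(z)_s=\mu^{-1}(gz_s-bz_{s+1}-z_{s-1}),\qquad z_{-1}=z_{L+1}=0. \tag{2}
$$

*Proof.* The matrix $\Gamma_{i\pi}$ swaps the disjoint pairs $(e_w,e_{iw})$ in which $w$ has length less than $L$ and of parity $\pi$. On each pair,

$$
\Lambda_i\pm\Gamma_{i\pi}\succeq aI+\begin{pmatrix}a&\pm1\\ \pm1&a^{-1}\end{pmatrix}\succeq aI .
$$

On unpaired basis vectors the lower bound is $2a$. The norm is at most $2a+a^{-1}+2<34$.

Summing over the signs gives

$$
\mu\mathcal T(Z)=(8\sqrt b+8)Z+2\sqrt b\sum_iP_iZP_i-\sum_{i,\pi}\Gamma_{i\pi}Z\Gamma_{i\pi}.
$$

The first two terms together have norm at most $g|Z|$, and they equal $gZ$ for radial $Z$. The last sum consists of the four expressions

$$
\sum_{i,\pi}\Pi_\pi S_i^\top ZS_i\Pi_\pi,\quad
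\sum_{i,\pi}S_i\Pi_\pi Z\Pi_\pi S_i^\top,\quad
\sum_{i,\pi}S_i\Pi_\pi ZS_i\Pi_\pi,\quad
\sum_{i,\pi}\Pi_\pi S_i^\top Z\Pi_\pi S_i^\top .
$$

In each expression, a given block receives a contribution from at most one $\pi$ and one block of $Z$. Since the $S_i$ have orthogonal ranges, the four norms are at most $b|Z|$, $|Z|$, $\sqrt b|Z|$ and $\sqrt b|Z|$. The norm bound follows from $(g+b+1+2\sqrt b)/\mu<1.03$.

For radial $z$, the first two expressions act on level $s$ as $bz_{s+1}$ and $z_{s-1}$. The other two vanish by parity. ∎

In particular, $\mathcal T(I)=-I$ on levels $1,\dots,L-1$.

### 3.3 The plant

Let $D$ be radial with $0\preceq D\preceq I$. The state has $q$ *phases*. Phase $1$ is $x_1\in\mathcal H$, and phase $p\ge2$ is $(x_p,y_p)\in\mathcal H^2$. The inputs are $v_1,\dots,v_{q-1}\in\mathcal H$. With the convention $y_1=0$, the dynamics are

$$
x_{p+1}^+=x_p,\qquad y_{p+1}^+=y_p+v_p\quad(p<q),\qquad x_1^+=(I-D)x_q+y_q . \tag{3}
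$$

The stage cost is the sum of the squared norms of all $x_p,y_p,v_p$.

Put $\lambda=1/(\mu q^2)$. Let $\Sigma$ be $\lambda$ times the sum of the outer products of the following initial states, each supported on one phase:

$$
x_1=e_w,\qquad (x_p,y_p)=(e_w,-e_w),\qquad (x_p,y_p)=(0,e_w)\qquad(2\le p\le q).
$$

The plant is controllable by the eigenvector test. Indeed, a left eigenvector that annihilates the inputs has no $y$-components. The column of $y_q$ then forces its $x_1$-component to vanish, and the columns of $x_1,\dots,x_{q-1}$ do the same for the others.

The LQR problem that we use is (3) written in the coordinates

$$
\xi_p=\Theta_p^{1/2}x_p,\qquad u_p=G_p^{-1/2}v_p\qquad(p<q),
$$

with $x_q$ and the $y_p$ unchanged. Gradients are taken in these coordinates. By Lemma 3.1, the norms of $A,B,Q^{\pm1},R^{\pm1},\Sigma^{\pm1}$ are bounded independently of $L$ and $D$.

Consider gains for which input $p$ depends only on phase $p$. They can be written as

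$$
v_p=-W_px_p-J_py_p,
$$

with $J_1$ absent. For such a gain, $A_K$ maps each phase into the next, so $X$ and $Y$ are block diagonal by phases. Hence $2MY$ has the same form as the gain, and unconstrained gradient descent preserves this form.

Write $U=(W_p,J_p)_p$, and let $|U|$ be the largest norm of a component. The blocks of $K$ are $G_p^{-1/2}W_p\Theta_p^{-1/2}$ and $G_p^{-1/2}J_p$. By the chain rule, gradient descent is $U\mapsto U-\eta\mathcal V(U)$, where $\mathcal V$ has the components

$$
\mathcal V_p=G_p(\nabla_{W_p}f)\Theta_p,\qquad \mathcal V'_p=G_p\nabla_{J_p}f .
$$

### 3.4 Analytical properties of the cost function

Give each $W_p$ weight $1$ and each $J_p$ weight $2$. Let $\mathcal O_j$ denote any noncommutative polynomial in these matrices and their transposes whose monomials have weight at least $j$. The polynomials below do not depend on $L$ or $D$.

Starting in phase $1$, the return map $\Phi$ and the cost matrix $\hat Q$ of one period are

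$$
\Phi=I-D-\sum_pW_p+\mathcal O_3,\qquad \hat Q=qI+\mathcal O_2 . \tag{4}
$$

The states $(e_w,-e_w)$ and $(0,e_w)$ first reach phase $1$ as $(-D+\mathcal O_1)e_w$ and $(I+\mathcal O_2)e_w$. The outer products of all initial states, taken at their first visit to phase $1$, therefore sum to

$$
\hat\Sigma=qI+(q-1)D^2+D\,\mathcal O_1+\mathcal O_1D+\mathcal O_2 . \tag{5}
$$

We have $\rho(A_K)^q=\rho(\Phi)$. For a stabilizing gain, define

$$
\hat X=\hat Q+\Phi^\top\hat X\Phi,\qquad \hat Y=\hat\Sigma+\Phi\hat Y\Phi^\top .
$$

Then $f=\lambda\operatorname{Tr}(\hat X\hat\Sigma+\mathcal O_0)$, where the last term is the cost incurred before phase $1$ is reached. Differentiating gives

$$
\lambda^{-1}\mathrm df=2\langle\hat X\Phi\hat Y,\mathrm d\Phi\rangle+\langle\hat Y,\mathrm d\hat Q\rangle+\langle\hat X,\mathrm d\hat\Sigma\rangle+\mathrm d\operatorname{Tr}\mathcal O_0 . \tag{6}
$$

The phase-$1$ block of $X(K)$ is $\Theta_1^{-1/2}\hat X\Theta_1^{-1/2}$. Every other phase reaches phase $1$ in fewer than $q$ steps. Thus, for $|U|\le1$,

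$$
\|\hat X\|/34\le\|X(K)\|\le C(1+\|\hat X\|). \tag{7}
$$

**Lemma 3.2.** *There are absolute constants $C_0,C_1,c_1,\varepsilon_0>0$ with the following property. Let $d,D$ be radial with $0<\delta\le d_s\le\varepsilon_0$ and $0\le D_s\le3d_s$. Put $Z=D+\sum_pW_p-d$, and suppose that*

$$
|W_p|\le\delta,\qquad |J_p|\le C_0\delta^2,\qquad |Z|\le\delta^2 .
$$

*(a) The gain is stabilizing, $\|X(K)\|\le C/\delta$, and $|\mathcal V'_p|\le C_0/\delta$.*

*(b) We have*

$$
\Big|\mathcal V_p+\frac{G_pd^{-2}\Theta_p}{2\mu}\Big|\le\frac{|Z|}{\delta^3}+C_1,\qquad
\Big|\sum_p\mathcal V_p+\mathcal T(d^{-2})\Big|\le2.09\,\frac{|Z|}{\delta^3}+C_1 .
$$

*(c) Every $U'$ with $|U'-U|\le c_1\delta$ is stabilizing. For each $r\ge0$, the $r$th derivative of $\mathcal V$ at $U'$ has norm at most $C(r)\delta^{-2-r}$.*

*Proof.* At first, let $C_0$ be arbitrary. Write $o(1)$ for quantities that tend to zero with $\varepsilon_0$, uniformly in $L$. Put $F=I-d$. By (4), $\Phi=F-Z+\mathcal O_3$, so $|\Phi|\le1-\delta+2\delta^2$ for small $\varepsilon_0$. The gain is therefore stabilizing, and

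$$
|\hat X|,\ |\hat Y|\le(1+o(1))\frac q{2\delta}. \tag{8}
$$

The bound on $X(K)$ follows from (7).

If $C_0\varepsilon_0\le1$, every component of $U$ has norm at most $\delta$. Each monomial in the $\mathcal O_3$ term of $\Phi$ has at least two factors. Hence (6) and (8) give $|\mathcal V'_p|\le C/\delta$, with $C$ independent of $C_0$ once $\varepsilon_0$ is small. We fix $C_0$ to be this constant, which proves (a).

Let $\mathcal L(E)=\sum_{t\ge0}F^tEF^t$. This map divides block $(s,s')$ by $1-(1-d_s)(1-d_{s'})$, a number at least $\max\{d_s,d_{s'},2\delta-\delta^2\}$. Therefore

$$
|\mathcal L(E)|\le\frac{|E|}{2\delta-\delta^2},\qquad |\mathcal L(DE)|,\ |\mathcal L(ED)|\le3|E| .
$$

The radial matrices $X^0=\mathcal L(qI)$ and $Y^0=\mathcal L(qI+(q-1)D^2)$ also satisfy (8). We have

$$
\hat X-X^0=\mathcal L\big(\hat Q-qI+\Phi^\top\hat X\Phi-F\hat XF\big),
$$

and the analogous identity holds for $\hat Y-Y^0$. Using (4), (5) and $|\Phi^\top\hat X\Phi-F\hat XF|\le2|\Phi-F||\hat X|$, we obtain

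$$
|\hat X-X^0|,\ |\hat Y-Y^0|\le(1+o(1))\frac{q|Z|}{2\delta^2}+C\delta . \tag{9}
$$

Since $DX^0=O(1)$ and $|Z|\le\delta^2$, it follows that $D\hat X$ and $\hat XD$ are $O(1)$. Differentiation in $W_p$ lowers weights by one. Thus (6) yields

$$
\nabla_{W_p}f=-2\lambda\hat X\Phi\hat Y+O(1).
$$

The scalar identity

$$
\frac{1-d_s}{d_s^2(2-d_s)^2}=\frac1{4d_s^2}-\frac1{4(2-d_s)^2},
$$

together with $D_s\le3d_s$, shows that $X^0FY^0=\frac{q^2}4d^{-2}+O(1)$. Replacing the three factors one at a time and using (8) and (9) gives, for small $\varepsilon_0$,

$$
\hat X\Phi\hat Y=\tfrac{q^2}4(d^{-2}+E),\qquad |E|\le2.02\,|Z|\delta^{-3}+C .
$$

Consequently $\mathcal V_p=-\frac1{2\mu}G_p(d^{-2}+E)\Theta_p+O(1)$, with the same $E$ for every $p$. Part (b) now follows from Lemma 3.1 and $1.03\cdot2.02<2.09$.

For (c), choose $c_1$ so that $|\Phi|\le1-\delta/2$ throughout the ball. The solution operators of the equations for $\hat X$ and $\hat Y$ then have norm at most $2/\delta$. Differentiating these equations repeatedly bounds the $r$th derivatives of $\hat X,\hat Y$ by $C(r)\delta^{-1-r}$. Substitution in (6) proves the claim. ∎

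## 4 Gradient Flow on $\mathcal S$

By Proposition 2.1(a), the flow $\dot K_t=-\nabla f(K_t)$ remains in $\mathcal S$ for all $t\ge0$. It does not do so with a uniform margin.

**Theorem 4.1.** *There are absolute constants $\kappa_0,c,T>0$ such that, for every sufficiently large $n$, some instance with $n$ states and $\kappa\le\kappa_0$ has a gradient flow satisfying*

$$
\rho(A-BK_T)\ge1-n^{-c},\qquad \|X(K_T)\|\ge n^c .
$$

We first construct discrete trajectories, which will also serve in §4.1. Let $\delta_*<1$ be an absolute constant, small enough for the proofs of Lemmas 4.3 and 4.6.

Given steps $\eta_0,\dots,\eta_{k-1}\ge0$ and a number $\delta_k>0$, the recursion

$$
\delta_{j+1}=\delta_j-\eta_j\delta_j^{-2}
$$

determines $\delta_0\ge\dots\ge\delta_k$ uniquely and continuously. With $r_j=\delta_{j+1}/\delta_j$, we have

$$
\eta_j=(1-r_j)\delta_j^3,\qquad \delta_j^3-\delta_{j+1}^3=(1+r_j+r_j^2)\eta_j\in[\eta_j,3\eta_j]. \tag{10}
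$$

We call these data a *schedule* if $\delta_0\le\delta_*$ and $\eta_j\le\frac98\delta_{j+1}^3$ for all $j<k$. The latter inequality is equivalent to $r_j\ge2/3$. A schedule therefore satisfies

$$
t_k-t_j\le\tfrac9{19}\,\delta_j^3 . \tag{11}
$$

For a schedule, define radial matrices by $d_0=\delta_0I$ and $d_{j+1}=d_j+\eta_j\mathcal T(d_j^{-2})$.

**Lemma 4.2.** *For $0\le j\le k$ and $0\le s\le L$,*

$$
0\le d_{j,s}-\delta_j\le\delta_j^{-5}\,(2^{-s}+2^{s-L}).
$$

*Moreover, $d_j\preceq3\delta_0I$ and $d_k\preceq3d_j$.*

*Proof.* Put $\epsilon_{j,s}=d_{j,s}-\delta_j$ and $\theta_j=\eta_j/\delta_j^3\le1/3$. Set $\epsilon_{j,-1}=\epsilon_{j,L+1}=\delta_0$. When $\epsilon_{j,s}\ge0$, we have $0\le\delta_j^{-2}-d_{j,s}^{-2}\le2\epsilon_{j,s}\delta_j^{-3}$. By (2) and induction,

$$
0\le\Big(1-\frac{2g\theta_j}\mu\Big)\epsilon_{j,s}\le\epsilon_{j+1,s}\le\epsilon_{j,s}+\frac{2\theta_j}\mu\,(b\,\epsilon_{j,s+1}+\epsilon_{j,s-1}).
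$$

The weights $\omega_s=2^{-s}+2^{s-L}$ satisfy $\omega_{s\pm1}\le2\omega_s$ and $\omega_{-1},\omega_{L+1}\ge1$. Also,

$$
1+4\theta_j(b+1)/\mu\le1+5\theta_j\le(\delta_j/\delta_{j+1})^5 .
$$

A second induction gives $\epsilon_{j,s}\le\delta_0(\delta_0/\delta_j)^5\omega_s$, which proves the first claim.

For $i\le j$, Lemma 3.1 gives $|d_j-d_i|\le1.03(\delta_i-\delta_j)\le2\delta_i$. The remaining claims follow. ∎

We now find an exact gradient descent trajectory near this radial one. We prescribe its endpoint to be the zero gain and solve for its starting point.

**Lemma 4.3.** *Fix $k$ and $L$. There is a nonempty compact convex set $\mathcal B$ in a Euclidean space with the following property. To every schedule of length $k$ and every $V\in\mathcal B$ one can assign, jointly continuously, a point $\Psi(V)\in\mathcal B$ and an instance with $\kappa\le C/\delta_0$. Its plant is that of §3.3 with $D=d_k$.*

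*If $\Psi(V)=V$, then gradient descent on this instance with steps $\eta_0,\dots,\eta_{k-1}$ ends at $U_k=0$. Each iterate $U_j$ satisfies the hypotheses of Lemma 3.2 with $(d,\delta)=(d_j,\delta_j)$.*

*Proof.* Put

$$
\bar W_{p,j}=-\frac1{2\mu}\sum_{i=j}^{k-1}\eta_i\,G_pd_i^{-2}\Theta_p .
$$

Then $D+\sum_p\bar W_{p,j}=d_j$, and $|\bar W_{p,j}|\le34^2\delta_j/(2\mu)\le\delta_j/2$.

Let $C_2=50C_1$. Let $\mathcal B$ consist of the arrays $V=(V_{p,j},V'_{p,j})$, $j<k$, with

$$
|V_{p,j}|\le C_2,\qquad \Big|\sum_pV_{p,j}\Big|\le C_2,\qquad |V'_{p,j}|\le C_0 .
$$

Such an array defines gains $U_j$ through

$$
W_{p,j}=\bar W_{p,j}+\delta_j^3V_{p,j},\qquad J_{p,j}=\delta_j^2V'_{p,j}, \tag{12}
$$

and we put $U_k=0$. For small $\delta_*$, Lemma 4.2 shows that every $U_j$ satisfies the hypotheses of Lemma 3.2, with $|Z|\le C_2\delta_j^3$. We take $U_0$ as the initial gain. Lemma 3.2(a) gives $\kappa\le C/\delta_0$.

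Let $\Psi(V)$ be the array that corresponds, through (12), to

$$
\tilde U_j=\sum_{i=j}^{k-1}\eta_i\mathcal V(U_i).
$$

By Lemma 3.2(b) and (11),

$$
\Big|\sum_p(\tilde W_{p,j}-\bar W_{p,j})\Big|\le\tfrac9{19}(2.09\,C_2+C_1)\,\delta_j^3\le C_2\delta_j^3 .
$$

The same bound holds for each $p$ separately. By Lemma 3.2(a),

$$
|\tilde J_{p,j}|\le C_0\sum_{i=j}^{k-1}\delta_i(\delta_i-\delta_{i+1})\le C_0\delta_j^2 .
$$

Hence $\Psi(V)\in\mathcal B$. All the assignments are continuous. At a fixed point, $U_{j+1}=U_j-\eta_j\mathcal V(U_j)$ for every $j<k$. ∎

For each schedule, Brouwer's theorem provides such a fixed point.

*Proof of Theorem 4.1.* Put

$$
T=\delta_*^3/6,\qquad \delta=n^{-1/241},\qquad L=2\lceil6\log_2(1/\delta)\rceil+2 .
$$

For large $n$ and then large $k$, the steps $\eta_j=T/k$ and the value $\delta_k=\delta$ form a schedule with $\delta_0^3\ge T$, by (10). Lemma 4.3 gives an instance with $\kappa\le\kappa_0$ on which $k$ Euler steps of length $T/k$ end at the zero gain. By Lemma 4.2, its matrix $D$ satisfies $\delta\le D_{L/2}\le2\delta$.

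Keep $n$ fixed and let $k\to\infty$. The bound on $\kappa$ implies $\|K_0\|\le\kappa_0$ and $\rho(A_{K_0})^2\le1-\kappa_0^{-2}$. A subsequence therefore converges to an instance of the same form, with the same bounds. Its flow stays in a compact subset of $\mathcal S$, and the vector field is jointly smooth in the gain and the data. The Euler trajectories thus converge to this flow on $[0,T]$, and $K_T=0$.

At the zero gain, $\Phi=I-D$ and $\hat X=q(2D-D^2)^{-1}$. Hence $\rho(A)\ge1-2\delta$, and (7) gives $\|X(0)\|\ge1/\delta$.

The number of states is at most $Cb^L\le C\delta^{-240}<n$. Adding copies of any fixed scalar instance brings it to $n$. ∎

### 4.1 Discretization of Gradient Flow

The flow eventually recovers from its excursion. A discrete step taken at the worst moment crosses the stability boundary instead. This leads to our main result.

**Theorem 4.4.** *There are absolute constants $\kappa_0,c>0$ such that the following hold for all sufficiently large $n$. Each instance below has $n$ states and $\kappa\le\kappa_0$.*

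*(a) For every continuous stepsize rule, there is an instance on which gradient descent fails for $\lfloor n^c\rfloor$ steps.*

*(b) There is one instance on which gradient descent fails for $\lfloor n^c\rfloor$ steps with every constant stepsize.*

*(c) For each fixed $\alpha>0$ and $n\ge n_0(\alpha)$, there is one instance on which gradient descent fails for $\lfloor(\log n)^\alpha\rfloor$ steps with every sequence of nonnegative stepsizes.*

The idea is as follows. To make progress in $N$ iterations, the method must take a step of size at least $c/N$ that is not preceded too closely by much larger steps. We include a block that this step destabilizes.

Fix $\tau=\delta_*^3/243$, a large integer $N$, and $L=\lceil6\log_2N\rceil$. For $k<N$, let $\mathcal C_k$ be the set of nonnegative vectors $(\eta_0,\dots,\eta_k)$ satisfying

$$
\frac{\tau}{42}\le t_{k+1}\le81\tau,\qquad \eta_k\ge\frac\tau{42N},\qquad t_{j+1}+20\eta_j\le t_{k+1}+20\eta_k\quad(j<k). \tag{13}
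$$

This set is nonempty, compact and convex. The *scalar block* is the instance with $A=0$, $B=Q=R=1$, $\Sigma=\sigma=1/(80\tau)$ and $K_0=1/2$.

**Lemma 4.5.** *Suppose that $N$ steps keep the scalar block stabilized. Then either all its iterates retain at least $3/4$ of the initial gap, or $(\eta_0,\dots,\eta_k)\in\mathcal C_k$ for some $k<N$.*

*Proof.* The gap is $2\sigma K^2/(1-K^2)$. A step $\eta$ multiplies $K$ by $1-4\sigma\eta/(1-K^2)^2$, and the coefficient of $\eta$ lies in $[4\sigma,8\sigma]$ for $|K|\le1/2$. Thus $K_j\in[0.45,0.5]$ as long as $t_j\le\tau$. This gives the first alternative when $t_N<\tau$.

Otherwise, let $\ell$ be the first index with $t_{\ell+1}\ge\tau$. A step $\eta_\ell\ge80\tau$ would give $|K_{\ell+1}|>1$, so $t_{\ell+1}\le81\tau$.

Put $\phi_j=t_{j+1}+20\eta_j$, and call $k\le\ell$ a *record* if $\phi_k\ge\phi_j$ for all $j<k$. The running maximum of $\phi$, started from zero, is at least $t_k$ before index $k$. It therefore increases by at most $21\eta_k$ at a record $k$. It reaches at least $\tau$ by index $\ell$.

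Hence the records with $\phi_k>\tau/2$ have total stepsize at least $\tau/42$. One of them has $\eta_k\ge\tau/(42N)$. It also has $t_{k+1}\ge\phi_k/21\ge\tau/42$, so (13) holds. ∎

**Lemma 4.6.** *Each $\eta\in\mathcal C_k$ defines a schedule through $\delta_k^3=\frac{19}{20}\eta_k$, with $\delta_0\ge c$ and $\delta_k^3\ge c/N$. At any fixed point in Lemma 4.3, the next iterate $U_{k+1}=-\eta_k\mathcal V(0)$ is not stabilizing. Neither is any $U$ with $|U-U_{k+1}|\le\delta_k^3$.*

*Proof.* By (13) and (10), for $j<k$,

$$
\eta_j\le\tfrac{21}{20}\eta_k+\tfrac1{20}(t_k-t_{j+1})\le\tfrac{21}{19}\delta_{j+1}^3\le\tfrac98\delta_{j+1}^3 .
$$

Also $\frac{19}{20}t_{k+1}\le\delta_0^3\le3t_{k+1}\le\delta_*^3$. This proves the first assertion.

Write $\delta=\delta_k$. Lemma 3.2, applied at the zero gain with $d=D$, shows that any $U$ as in the statement has $W_p=O(\delta)$ and $J_p=O(\delta^2)$. Together with (4), it gives

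$$
\Phi=I-d'+O(\delta^3),\qquad d'=D+\eta_k\mathcal T(D^{-2}).
$$

The constants here do not depend on $\delta_*$.

Let $\ell=\lceil8\log_2(1/\delta)\rceil+1$. Since $\ell\le\frac83\log_2N+C$, there are levels with $\ell<s<L-\ell$. On these levels and their neighbors, Lemma 4.2 gives $\delta\le D_s\le\delta+\delta^3$. By (2), these levels satisfy

$$
d'_s=\delta-\eta_k\delta^{-2}+O(\delta^3)=-\delta/19+O(\delta^3).
$$

Thus the symmetric matrix $I-d'$ has a nonempty cluster of eigenvalues within $O(\delta^3)$ of $1+\delta/19$. It has at most $2\ell+2$ other distinct eigenvalues.

Along the segment from $I-d'$ to $\Phi$, all eigenvalues stay in the union of the discs of radius $C\delta^3$ around those of $I-d'$. A component of this union that meets the cluster has diameter $O(\delta^3\log(1/\delta))$. For small $\delta_*$, it lies outside the closed unit disc. By continuity of eigenvalues, it contains an eigenvalue of $\Phi$. ∎

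We call the instance in Lemma 4.6 a *trap* for $\eta$. It has $\kappa\le\kappa_0$ and at most $Cb^L\le CN^{120}$ states. One trap works for many stepsize sequences, as the next lemma shows. Its proof is in the appendix.

**Lemma 4.7.** *Let $N$ be large and $k<N$.*

*(a) There is a family of at most $N^C$ traps such that every constant vector in $\mathcal C_k$ destabilizes one of them.*

*(b) For each fixed $\beta>0$ and $N\ge N_0(\beta)$, there is a family of at most $\exp(N^\beta)$ traps such that every vector in $\mathcal C_k$ destabilizes one of them.*

*Proof of Theorem 4.4.* In each case, we take a direct sum of blocks from Lemma 4.3 with $o(n)$ states in total, and we fill the remaining dimensions with scalar blocks. The initial gap of the former blocks is at most $\kappa_0^2$ times their dimension. For large $n$, the scalar blocks therefore carry more than $2/3$ of the initial gap. Under the first alternative of Lemma 4.5, the total gap is not halved. It remains to exclude the second alternative for runs that stay stabilizing.

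For (b), take $N=\lfloor n^c\rfloor$ with $c$ small, and include the traps of Lemma 4.7(a) for all $k<N$. For (c), take $N=\lfloor(\log n)^\alpha\rfloor$ and use Lemma 4.7(b) with $\beta=1/(2\alpha)$. In both cases the traps have $o(n)$ states, and the second alternative destabilizes one of them.

For (a), take $N=\lfloor n^c\rfloor$ with $c\le1/122$. Consider a guess $\hat\eta\in[0,80\tau]^N$ and arrays $V^{(k)}\in\mathcal B_k$, $k<N$, where $\mathcal B_k$ is the set in Lemma 4.3. For each $k$, project $(\hat\eta_0,\dots,\hat\eta_k)$ onto $\mathcal C_k$. Include the instance assigned to the resulting schedule and to $V^{(k)}$. These blocks have $O(N^{121})=o(n)$ states. We obtain a continuous family of instances with $\kappa\le\kappa_0$, indexed by a compact convex set.

If the rule destabilizes some member within $N$ steps, we are done. Otherwise its steps $\eta_0,\dots,\eta_{N-1}$ are continuous functions on the family. Apply Brouwer's theorem to the map

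$$
\hat\eta_j\mapsto\min\{\eta_j,80\tau\},\qquad V^{(k)}\mapsto\Psi(V^{(k)}).
$$

Suppose that the gap is halved on the instance at a fixed point. The proof of Lemma 4.5 then gives $(\eta_0,\dots,\eta_k)\in\mathcal C_k$, with all these steps less than $80\tau$. They therefore equal the guessed steps, and block $k$ is a trap for them. This contradicts Lemma 4.6. ∎

## 5 Natural Gradient Descent and Upper Bounds

For comparison, we restate the convergence arguments of [1, 2] in terms of $\kappa$.

**Proposition 5.1.** *Consider an instance with condition number at most $\kappa$, where $\kappa\ge2$.*

*(a) Natural gradient descent $K^+=K-2\eta M$ with $\eta=1/(4\kappa^3)$ remains stabilizing and keeps $\|X\|\le\kappa$. Each step multiplies the gap by at most $1-\frac12\kappa^{-10}$.*

*(b) Gradient descent with a suitable constant stepsize $(\kappa m)^{-C}$ remains stabilizing and halves the gap in $(\kappa m)^{O(1)}$ steps.*

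*Proof.* The Lyapunov equation gives $A_K^\top XA_K\preceq(1-(\kappa\|X\|)^{-1})X$. Consequently,

$$
\sum_{t\ge0}\|A_K^t\|^2\le\kappa^2\|X\|^2,\qquad \|Y\|\le\kappa^3\|X\|^2,\qquad \|K\|^2\le\kappa\|X\|. \tag{14}
$$

By Proposition 2.1(c), the gap is at most $\kappa^6\|M\|_F^2$.

For (a), the bound $\|X\|\le\kappa$ gives $\eta H\preceq I/2$. In Proposition 2.1(b) we then have $\Delta\preceq-2\eta M^\top M$. Hence $K^+$ is stabilizing, $X(K^+)\preceq X$, and the cost falls by at least $2\eta\kappa^{-1}\|M\|_F^2$. This gives the stated factor.

For (b), apply Proposition 2.1(b) at $K_*$. Since $K_0-K_*$ has rank at most $m$, the initial gap is at most $8\kappa^{10}m$. Thus $\|X\|\le\kappa+8\kappa^{11}m$ on the initial sublevel set. By (14) and Proposition 2.1(a), the Hessian has norm at most $(\kappa m)^C$ there.

A step $\eta=(\kappa m)^{-C}$ cannot leave this compact set, since Taylor's theorem would give a strict decrease at the first exit point. It lowers the cost by at least $\frac\eta2\|\nabla f\|_F^2\ge2\eta\kappa^{-2}\|M\|_F^2$. The claim follows. ∎

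**Remark 5.2.** Our instances have $n/3\le m\le n$. Among problems with $m\le n$ and $\kappa\le\kappa_0$, the worst-case number of steps needed to halve the gap is therefore $n^{\Theta(1)}$ for gradient descent with constant or continuously chosen stepsizes. For natural gradient descent it is $O(1)$.

## 6 Concluding Remarks

Coercivity keeps the LQR gradient flow stabilizing in each fixed dimension, but it provides no margin that is uniform in the dimension. The flow can lower the total cost while making a small fraction of the modes nearly unstable. No choice of nonnegative scalar stepsizes makes the resulting iteration dimension-free. The matrix monotonicity of the natural gradient thus yields a provable advantage in iteration complexity.

These are worst-case results. The initial gains are finely tuned, $\Sigma$ is not the identity, and the instances are far too large to simulate. For discontinuous adaptive rules such as backtracking, we have proved only the superpolylogarithmic bound of Theorem 4.4(c). Whether a polynomial bound holds for all stepsize sequences remains open. It is also open whether any flow $\dot K=-\nabla f(K)Y^{-\gamma}$ from [1] with $\gamma\ne1$ keeps a dimension-free margin.

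## Appendix A. Bounding the Number of Traps in Lemma 4.7

**A perturbation estimate.** Fix $\eta\in\mathcal C_k$, a trap for it, and its trajectory $U_0,\dots,U_{k+1}$. Put $\theta_j=\eta_j/\delta_j^3$. By (10) and Lemma 4.6, for large $N$,

$$
\sum_{j\le k}\theta_j\le\log(\delta_0/\delta_k)+2\le\log N .
$$

Let $h>0$ be below a small absolute constant. Partition $\{0,\dots,k\}$ into consecutive *runs*. Each run is either a single index or has $\theta$-sum at most $h$.

Let $\zeta=N^{-C_3}$, with $C_3$ a large absolute constant. Suppose that a nonnegative vector $\eta'$ meets two conditions on every run, whose first index we denote by $j$:

1. The sums of $\eta$ and $\eta'$ over the run differ by at most $\zeta$.
2. Their steps over the run, both started at $U_j$, end within $\zeta$ of each other.

We claim that $\eta'$ destabilizes the trap.

Consider a run with $\theta$-sum $\vartheta$. Its $\eta'$-steps sum to at most $(\vartheta+1/N)\delta_j^3$. Start these steps within $c_1\delta_j/2$ of $U_j$. Then $\mathcal V$ is evaluated only inside the ball of Lemma 3.2(c). This is immediate for a single index, and otherwise the total displacement is at most $C(h+1/N)\delta_j$.

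The run therefore defines a map with Lipschitz constant at most $\exp(C(\vartheta+1/N))$. The product of these constants over all runs is at most $N^C$. By induction, the two trajectories differ by at most $N^{C+1}\zeta$ at the end of every run. For large $C_3$, this is below $\min\{\delta_k^3,c_1\delta_k/2\}$. The induction is then justified, and Lemma 4.6 proves the claim.

**Proof of (a).** Use runs of one index. Since $|\mathcal V(U_j)|\le CN^{2/3}$, both conditions hold when $\max_j|\eta_j-\eta'_j|\le\zeta/N$. The constant vectors in $\mathcal C_k$ form a segment of bounded length in this norm. It has a $(\zeta/N)$-net of size $N^{O(1)}$, and we take one trap for each point of the net.

**Proof of (b).** Put $h=N^{-\beta/2}$, and form the runs greedily, each as long as possible. Any two consecutive runs have $\theta$-sum greater than $h$. There are thus at most $2h^{-1}\log N+1$ runs. Fix an integer $r\ge1$, depending only on $\beta$, such that $h^r\le\zeta$.

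Consider any nonnegative steps of total size at most $2h\delta_j^3$, started at $U_j$. Their composition is an explicit Runge–Kutta step. By its Taylor expansion [12, §II.2], the endpoint is

$$
U_j+\sum_{\mathbf t}a_{\mathbf t}\,\mathcal F_{\mathbf t}(U_j)+O_r(\delta_jh^{r+1}). \tag{15}
$$

The sum runs over the rooted trees with at most $r$ vertices. The elementary differential $\mathcal F_{\mathbf t}$ is defined recursively, by applying the derivative of $\mathcal V$ of the appropriate order to the differentials of the subtrees at the root. Lemma 3.2(c) gives $|\mathcal F_{\mathbf t}(U_j)|\le C(r)\delta_k^{-3r}$. The coefficients $a_{\mathbf t}$ depend only on the steps and are bounded by $C(r)$. The coefficient of the one-vertex tree is minus the sum of the steps.

The remainder in (15) is uniform in the number of steps. To see this, put $z=(U-U_j)/\delta_j$. The recursion becomes $z_{i+1}=z_i-h\,w_i\,v(z_i)$, where $w_i\ge0$ and $\sum_iw_i\le2$. The derivatives of $v$ up to order $r+1$ are bounded by $C(r)$. Hold the $w_i$ fixed and differentiate in $h$. Induction on the order, with the discrete Grönwall inequality, bounds the first $r+1$ derivatives of every $z_i$ by $C(r)$.

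Define the *signature* of $\eta\in\mathcal C_k$ to be its partition into runs, together with all coefficients $a_{\mathbf t}$ of each run, rounded down to multiples of $\zeta N^{-r-1}$. The number of signatures is at most

$$
\exp\big(O_\beta(N^{\beta/2}\log^2N)\big)\le\exp(N^\beta).
$$

Two vectors with the same signature satisfy condition 1. They satisfy condition 2 on single-index runs as in (a). On the other runs, (15) bounds the difference of their endpoints by

$$
C(r)\big(\zeta N^{-r-1}\delta_k^{-3r}+h^{r+1}\big)\le\zeta
$$

for large $N$. One trap for each signature that occurs therefore suffices. ∎
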